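\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Kalman Filtering over Gilbert-Elliott Channels: The Dimension-Free Threshold and the Growth Law Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the error of Kalman filtering over a Gilbert-Elliott channel depends on the order of the plant. Fix $\rho>1$ and $\nu\geq2$. We consider plants of order at most $n$ with no stable modes, unit noise and initial covariances, $\|A\|\leq\rho$, $\|C\|\leq1$, and $\nu$-step observability Gramian at least $I/\kappa$. Wu, Shi, Anderson and Johansson gave an explicit inequality in $\rho$, $\nu$ and the failure and recovery rates, as a conservative sufficient condition for peak-covariance stability. First, we prove that this inequality is necessary and sufficient for the worst-case expected covariance norm $W(n,\kappa)$ of the class to be bounded independently of $n$. Next, we identify the strictly larger set of channels for which every plant of the class is stable. For fixed $\kappa$, the worst-case error grows like $\log n$ at the first threshold, and polynomially in $n$ between the two thresholds. Finally, between the thresholds we prove matching lower and upper bounds
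\[
\log W(n,\kappa)=(\omega+o(1))\,\frac{\log n\,\log\kappa}{\log\log\kappa}
\]
as $\kappa$ and $\log n/\log\log\kappa$ tend to infinity, with an explicit constant $\omega$. All of these results hold both for the covariance at fixed times and for the peak covariance.
\end{abstract}

\section{Introduction}

\subsection{Background and Related Works}

When the measurements of an unstable plant reach a Kalman filter through a lossy link, the prediction error covariance becomes a random process. Sinopoli et al.~\cite{sinopoli} showed that under independent losses its expectation is bounded above a critical arrival probability and unbounded below it. Huang and Dey~\cite{huang} considered the two-state Markov channel of Gilbert and Elliott. They introduced the peak covariance, which is the covariance at the end of an outage, and gave sufficient conditions for its stability; see also~\cite{xie}.

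Wu, Shi, Anderson and Johansson~\cite{wu} relaxed these conditions. Their most explicit result, Proposition~1 of~\cite{wu}, uses only the spectral radius $\rho$ of the plant, its observability index $\nu$, the failure rate $p$ and the recovery rate $q$. It states that the filter is peak-covariance stable if
\begin{equation}\label{eq:wu}
pq\rho^2\sum_{i=1}^{\nu-1}\rho^{2i}(1-p)^{i-1}<1-\rho^2(1-q).
\end{equation}
The derivation discards every burst of fewer than $\nu$ received packets. For this reason \eqref{eq:wu} is presented in~\cite{wu} as a rough test, and is refined there by a plant-dependent linear matrix inequality (LMI).

For a fixed plant, the mean-square stability threshold is now well understood. It was found for second-order and certain higher-order systems in~\cite{you}, and for non-degenerate systems in~\cite{mo12}. Park and Sahai~\cite{park} found it for general plants under independent losses, by means of eigenvalue cycles. Rohr et al.~\cite{rohr14} treated diagonalizable plants over finite-state Markov channels, and Marelli et al.~\cite{marelli} removed diagonalizability, leaving only the boundary case undecided. Bounds on the distribution of the covariance of a given plant appear in~\cite{shi,rohr11}. Vakili and Hassibi~\cite{vakili} studied a high-dimensional limit for stable plants with random measurement matrices.

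The exact criteria tolerate worse channels than \eqref{eq:wu} does, because they exploit short bursts. They assert that the expected covariance is finite, but not how its size depends on the order of the plant. This leaves open how much of the improvement over \eqref{eq:wu} survives in large systems. To our knowledge, this question has not been answered before, even for independent losses.

\subsection{Contributions and Paper Organization}

We normalize the noise covariances, and require $\|A\|\leq\rho$, $\|C\|\leq1$ and a $\nu$-step observability Gramian of at least $I/\kappa$. Let $W(n,\kappa)$ be the largest expected covariance norm among such plants of order at most $n$ without stable modes. The contributions are the following.
\begin{itemize}
\item We prove that $W(n,\kappa)$ is bounded in $n$ if and only if \eqref{eq:wu} holds. As a condition for a dimension-free error bound over this class, \eqref{eq:wu} therefore cannot be improved for any $\rho>1$, $\nu\geq2$, $\kappa\geq1$ and $p,q\in(0,1)$.

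\item We show that $W(n,\kappa)$ stays finite up to a second explicit threshold, and is infinite for $n\geq\nu$ from that threshold on. For fixed $\kappa$, it is of order $\log n$ when \eqref{eq:wu} is an equality, and polynomial in $n$ between the thresholds.

\item Between the thresholds, we determine the degree of growth for large $\kappa$. It is asymptotic to $\omega\log\kappa/\log\log\kappa$, with $\omega$ explicit. In particular, no power of $n$ bounds the error for all fixed $\kappa$. The same law holds for the mean-square error per state component.
\end{itemize}

The lower bound comes from a plant that hides one initial state from each of exponentially many loss patterns. These states are tensor products, which we compress into a much smaller space. The upper bound comes from a rule that selects $O(\log n)$ received packets which, for fixed $\kappa$, suffice to reconstruct the state.

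Several ingredients are borrowed. The resetting effect of $\nu$ consecutive receptions underlies~\cite{huang,wu}. The periodic loss of observability behind the second threshold is the mechanism studied in~\cite{mo10,you,park,marelli}. We also use the cyclic representation of periodic systems~\cite{bittanti}, a truncation in the spirit of Schumacher's typical subspace~\cite{schumacher}, and the diminishing returns of the log-determinant that are familiar from greedy sensor selection~\cite{shamaiah}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:threshold} presents the two thresholds, and Section~\ref{sec:law} the growth law. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\textit{Notations}: $X'$ is the transpose of $X$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Inequalities between symmetric matrices or quadratic forms refer to the semi-definite order, and $X[x]\triangleq x'Xx$. Logarithms are natural. The letter $c$ stands for positive constants that depend only on $(\rho,\nu,p,q)$ and may change between occurrences. We write $c_0\triangleq\rho^2/(\rho^2-1)$.

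\section{Worst-Case Filtering with Markovian Packet Losses}\label{sec:setup}

Throughout the paper, $\rho>1$, an integer $\nu\geq2$, and $p,q\in(0,1)$ are fixed. The plant is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\geq1,
\]
where $A$ and $C$ are real, and $x_1$ and all $w_k,v_k$ are independent standard Gaussian vectors. The estimator receives $y_k$ if $\gamma_k=1$ and nothing if $\gamma_k=0$. The process $\{\gamma_k\}$ is independent of the plant. It is a Markov chain with $\gamma_1=1$ and
\[
\PP(\gamma_{k+1}=0\mid\gamma_k=1)=p,\qquad \PP(\gamma_{k+1}=1\mid\gamma_k=0)=q.
\]
Its stationary probabilities are $\pi_0=p/(p+q)$ and $\pi_1=q/(p+q)$. The prediction error covariance satisfies~\cite{sinopoli}
\begin{equation}\label{eq:riccati}
P_{k+1}=A\big(P_k^{-1}+\gamma_kC'C\big)^{-1}A'+I,\qquad P_1=I.
\end{equation}
Let $\beta_j$ be the $j$th time $k$ with $\gamma_{k-1}=0$ and $\gamma_k=1$. As in~\cite{wu}, the filter is \emph{mean-square stable} if $\sup_k\E\|P_k\|<\infty$, and \emph{peak-covariance stable} if $\sup_j\E\|P_{\beta_j}\|<\infty$.

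\begin{definition}
For $\kappa\geq1$, the class $\mathcal{C}(n,\kappa)$ consists of the pairs $(C,A)$ of order at most $n$, with any number of outputs, such that
\begin{enumerate}
\item[(A1)] $A$ has no eigenvalue in the open unit disc;
\item[(A2)] $\|A\|\leq\rho$ and $\|C\|\leq1$;
\item[(A3)] $\sum_{i=0}^{\nu-1}(A^i)'C'CA^i\geq\kappa^{-1}I$.
\end{enumerate}
The worst-case errors of the class are
\[
W_{\rm ms}(n,\kappa)\triangleq\sup_{\mathcal{C}(n,\kappa)}\sup_k\E\|P_k\|,\qquad
W_{\rm pk}(n,\kappa)\triangleq\sup_{\mathcal{C}(n,\kappa)}\sup_j\E\|P_{\beta_j}\|.
\]
Every statement about $W$ is made for each of these two quantities.
\end{definition}

Assumption (A1) is also made in~\cite{wu}; our upper bounds use only that $A$ is nonsingular. Assumptions (A2) and (A3) are quantitative forms of the bounds $\rho$ and $\nu$ on the spectral radius and the observability index. Some such normalization is needed, since otherwise the worst-case error is infinite already for scalar plants.

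Two decay rates of the channel govern the results. A \emph{full run} in a binary word is a string of $\nu$ consecutive ones. Until the first full run, the current number of consecutive ones evolves according to the matrix $\mathbf{M}$, indexed by $0,\ldots,\nu-1$, whose nonzero entries are
\[
\mathbf{M}_{00}=1-q,\quad \mathbf{M}_{01}=q,\quad
\mathbf{M}_{i0}=p\ \ (1\leq i\leq\nu-1),\quad
\mathbf{M}_{i,i+1}=1-p\ \ (1\leq i\leq\nu-2).
\]
The first rate, $\Theta$, is the spectral radius of $\mathbf{M}$. The second is
\[
\Phi\triangleq\max_{1\leq i\leq\nu}u_i^{1/i},\qquad
u_i\triangleq\PP(\gamma_{k+i}=0\mid\gamma_k=0)=\pi_0+\pi_1(1-p-q)^i.
\]

Let $\mathcal{A}_L$ be the set of words of length $L$ that end in $0$ and contain no full run. Given that the channel is in state $0$, its next $L$ symbols form a word of $\mathcal{A}_L$ with probability $s_L\triangleq(\mathbf{M}^L)_{00}$. We write $\mu$ for the law of the stationary chain. The following lemma is proved in Appendix~A.

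\begin{lemma}\label{lem:rates}
The two rates have the following properties:
\begin{enumerate}
\item[(i).] $0<\Phi<\Theta<1$;
\item[(ii).] $s_L\geq c\,\Theta^L$, and the words of length $N$ without a full run have $\mu$-probability at most $c\,\Theta^N$;
\item[(iii).] $\rho^2\Theta<1$ if and only if \eqref{eq:wu} holds, and $\rho^2\Theta=1$ if and only if the two sides of \eqref{eq:wu} are equal.
\end{enumerate}
\end{lemma}

\section{The Dimension-Free Threshold}\label{sec:threshold}

By Lemma~\ref{lem:rates}, exactly one of the four cases of the next theorem applies to any channel.

\begin{theorem}\label{thm:phases}
Let $\kappa\geq1$. There is a finite $b_\kappa$, independent of $n$, such that the following statements hold.
\begin{enumerate}
\item[(i).] If $\rho^2\Theta<1$, then $W(n,\kappa)\leq c\kappa$ for all $n$.
\item[(ii).] If $\rho^2\Theta=1$, then $c\log n\leq W(n,\kappa)\leq b_\kappa\log n$ for all $n\geq2$.
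\item[(iii).] If $\rho^2\Phi<1<\rho^2\Theta$, then $c\,n^{\log(\rho^2\Theta)/\log4}\leq W(n,\kappa)\leq n^{b_\kappa}$ for all $n\geq2$.
\item[(iv).] If $\rho^2\Phi\geq1$, then $\mathcal{C}(\nu,1)$ contains a plant that is neither mean-square nor peak-covariance stable. Hence $W(n,\kappa)=\infty$ for $n\geq\nu$.
\end{enumerate}
In particular, $\sup_nW(n,\kappa)<\infty$ if and only if \eqref{eq:wu} holds.
\end{theorem}

The proof is in Appendix~D. In all of our lower bounds $A$ is $\rho$ times an orthogonal matrix, so its norm and its spectral radius coincide.

As a by-product, we obtain the best replacement for \eqref{eq:wu} when only stability is required. It is also proved in Appendix~D.

\begin{corollary}\label{cor:stability}
Consider all plants satisfying (A1) with spectral radius at most $\rho$ and observability index at most $\nu$. Allow any initial and process noise covariances, and any positive definite measurement noise covariance. All of these plants are mean-square stable if and only if $\rho^2\Phi<1$. The same holds for peak-covariance stability.
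\end{corollary}

\begin{remark}
We treat both stability notions directly. Theorem~3 of~\cite{wu} would pass from peak-covariance to mean-square stability for arbitrary loss processes, but it does not hold in that generality. Take $A=C=1$, and let single receptions be separated by independent outages of lengths $\ell_j\geq1$ with $\PP(\ell_j=i)$ proportional to $i^{-3}$. Then $P_{\beta_j}\leq2+\ell_j$ has bounded mean. However, $P_k$ is at least the time since the previous reception. By the renewal theorem this time has a limit law with infinite mean, so $\E P_k\to\infty$.
\end{remark}

\section{The Growth Law}\label{sec:law}

\subsection{The Degree of Growth}

The lower bound in Theorem~\ref{thm:phases}(iii) uses plants whose covariance is diagonal. It reflects only the fact that the largest of $n$ variances can be much larger than each of them on average. General plants behave far worse.

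\begin{theorem}\label{thm:law}
Suppose $\rho^2\Phi<1<\rho^2\Theta$, and let
\[
\omega\triangleq\frac{\log(\rho^2\Theta)}{\log\rho^2}\in(0,1).
\]
If $\kappa\to\infty$ and $\log n/\log\log\kappa\to\infty$, then
\begin{equation}\label{eq:law}
\log W(n,\kappa)=(\omega+o(1))\,\frac{\log n\,\log\kappa}{\log\log\kappa}.
\end{equation}
\end{theorem}

Thus, for large fixed $\kappa$, every limit point of $\log W(n,\kappa)/\log n$ as $n\to\infty$ is close in ratio to $\omega\log\kappa/\log\log\kappa$. For $\kappa=n$ the worst-case error is superpolynomial:
\[
W(n,n)=n^{(\omega+o(1))\log n/\log\log n}.
\]

Theorem~\ref{thm:law} follows from two non-asymptotic bounds, proved in Appendices~B and~C.

\begin{proposition}\label{prop:lower}
Let $L,g,d$ be positive integers with $eg2^L\rho^{2Lg}\leq\kappa$ and $Lgd\,(eg2^L)^d\leq n$. Then
\[
W(n,\kappa)\geq c\,\big(\rho^{2L}s_L\big)^{gd}.
\]
\end{proposition}

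\begin{proposition}\label{prop:upper}
Suppose $\rho^2\Phi<1$. Put $\Lambda\triangleq\log\kappa+(\nu-1)\log\rho^2$, and let $h$ be a positive integer such that $r\triangleq\nu(2h+\Lambda)/h^2<1$. Let $J\triangleq\lfloor\log n/\log(1/r)\rfloor+1$. Then
\[
W(n,\kappa)\leq c\kappa\sum_{0\leq N\leq\bar N}(\rho^2\Theta)^N,\qquad
\bar N\triangleq\frac{J(\log\kappa+ch)}{\log\rho^2}.
\]
\end{proposition}

\noindent{\it Proof of Theorem~\ref{thm:law}.}
By Lemma~\ref{lem:rates}(ii), $s_L^{1/L}\to\Theta$. Fix $L$ with $\rho^{2L}s_L>1$. Let $g$ be the largest integer with $eg2^L\rho^{2Lg}\leq\kappa$, and let
\[
d\triangleq\left\lfloor\frac{\log(n/(Lg))}{\log(eg2^{L+1})}\right\rfloor.
\]
In the limit considered, $g\sim\log\kappa/(L\log\rho^2)$ and $d\sim\log n/\log\log\kappa$. Since $d\leq2^d$, Proposition~\ref{prop:lower} applies and gives
\[
\log W(n,\kappa)\geq\left(\frac{\log(\rho^{2L}s_L)}{L\log\rho^2}+o(1)\right)\frac{\log n\,\log\kappa}{\log\log\kappa}.
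\]
The coefficient tends to $\omega$ as $L\to\infty$. This proves the lower bound in \eqref{eq:law}.

For the upper bound, take $h=\lceil\Lambda/\log\Lambda\rceil$ in Proposition~\ref{prop:upper}. Then $h=o(\log\kappa)$ and $r\sim\nu(\log\Lambda)^2/\Lambda$. Hence $\log(1/r)\sim\log\log\kappa$ and $J\sim\log n/\log\log\kappa\to\infty$. Summing the geometric series yields
\[
\log W(n,\kappa)\leq\log(c\kappa)+\omega J(\log\kappa+ch)=(\omega+o(1))J\log\kappa,
\]
as required. \hfill$\square$

\subsection{Average Errors and One-Step Observable Plants}

The growth in \eqref{eq:law} is caused neither by the choice of matrix norm nor by algebraic degeneracy of the plant.

\begin{corollary}\label{cor:robust}
\begin{enumerate}
\item[(i).] Theorem~\ref{thm:law} remains true if, in the definition of $W$, the norm of the covariance is replaced by its trace divided by the order of the plant.
\item[(ii).] $W(n,\kappa)$ is unchanged if the class is restricted to square invertible $C$.
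\end{enumerate}
\end{corollary}
{\it Proof.}
The normalized trace of $P$ lies between $\|P\|/n$ and $\|P\|$, and $\log n$ is negligible in \eqref{eq:law}. This gives (i). For (ii), let $C_\delta\triangleq((1-\delta)C'C+\delta I)^{1/2}$ with $0<\delta<1$. This matrix is invertible and $C'C\leq C_\delta'C_\delta\leq I$, so $(C_\delta,A)$ stays in the class. Along each arrival sequence, \eqref{eq:riccati} is continuous in $C'C$. Letting $\delta\to0$ and applying Fatou's lemma proves the claim. \hfill$\square$

\begin{remark}
If $C$ is invertible, Theorem~1 of~\cite{wu} certifies stability as soon as $\rho^2(1-q)<1$. This holds throughout cases (ii) and (iii) of Theorem~\ref{thm:phases}, because $1-q\leq\Phi$. By Corollary~\ref{cor:robust}(ii), passing that test does not reduce the worst-case error at all.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

\subsection{Example I: Observability Index Two}

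For $\nu=2$ we have
\[
\Theta=\frac{1-q+\sqrt{(1-q)^2+4pq}}{2},\qquad \Phi=\sqrt{(1-q)^2+pq}.
\]
Take $\rho=1.3$ and $q=0.65$, the values used in the first example of~\cite{wu}. Condition \eqref{eq:wu} reads $p<p_1\approx0.2200$, while $\rho^2\Phi<1$ reads $p<p_2\approx0.3502$. As a stability test based on $\rho$ and $\nu$ alone, the bound $p_1$ can thus be raised to $p_2$ and no further. As a test for a dimension-free error bound, it cannot be raised. At $p=0.3$ we find $\Theta=0.65$ and $\omega\approx0.179$.

\subsection{Example II: Independent Losses}

Let $p=q=1/2$. Then $\Phi=2^{-1/\nu}$, and $z=1/\Theta$ is the positive root of $\sum_{i=1}^{\nu}(z/2)^i=1$. For $\nu=2$, the polynomial regime is $\sqrt5-1<\rho^2<\sqrt2$, and $\rho^2=1.4$ gives $\omega\approx0.370$. As $\nu\to\infty$,
\[
\Theta^{-1}-1\sim2^{-\nu-1},\qquad \Phi^{-1}-1\sim\frac{\log2}{\nu}.
\]
For large $\nu$, a dimension-free bound therefore exists only on an exponentially small part of the range of $\rho^2$ in which every plant is stable.

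\section{Conclusions}\label{sec:conclusions}

For plants normalized by (A1)--(A3), the explicit condition of~\cite{wu} is exactly the condition for an error bound that does not depend on the order of the plant. Short bursts of packets keep every plant stable up to a second threshold. Between the two thresholds the worst-case error is polynomial in the order, with a degree asymptotic to $\omega\log\kappa/\log\log\kappa$. We have not determined the exact degree for a fixed $\kappa$, nor the behaviour when $\nu$ grows with $n$, as it must if the number of outputs is bounded.

\vspace{10mm}
\noindent{\Large\bf Appendices. Proofs of Statements}

\section*{Appendix A. Auxiliary Lemmas}

\noindent{\it Proof of Lemma~\ref{lem:rates}.}
The matrix $\mathbf{M}$ is irreducible and $\mathbf{M}_{00}>0$, so it is primitive. Its row sums are at most one, and the last is $p<1$. By the Perron--Frobenius theorem, $0<\Theta<1$, there is an entrywise positive vector $v$ with $\mathbf{M}v=\Theta v$, and $\Theta^{-L}\mathbf{M}^L$ tends to an entrywise positive matrix. Each $s_L$ is positive, and the $\mu$-probability of no full run in $N\geq1$ symbols is the sum of the entries of $(\pi_0,\pi_1,0,\ldots,0)\mathbf{M}^{N-1}$. This proves (ii).

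A word of length $i\leq\nu$ ending in $0$ has no full run, so $u_i=s_i>0$. Since $(\mathbf{M}^i)_{01}>0$, we have $\Theta^iv_0=(\mathbf{M}^iv)_0>s_iv_0$. Hence $\Phi<\Theta$, which completes (i).

Eliminating $v_{\nu-1},\ldots,v_1$ from $\mathbf{M}v=\Theta v$ gives $f(1/\Theta)=1$, where
\[
f(z)\triangleq(1-q)z+pqz\sum_{i=1}^{\nu-1}z^i(1-p)^{i-1}.
\]
The function $f$ is strictly increasing for $z>0$, and \eqref{eq:wu} says $f(\rho^2)<1$. This proves (iii). \hfill$\square$

\medskip
A \emph{test time} $\theta$ is either a fixed time $k$ or a peak time $\beta_j$. On the event $\theta>N$ we put $\Gamma_N(\theta)\triangleq(\gamma_{\theta-N},\ldots,\gamma_{\theta-1})$. Words of length $N$ are indexed as $\xi=(\xi_0,\ldots,\xi_{N-1})$. The next lemma lets us treat $W_{\rm ms}$ and $W_{\rm pk}$ together.

\begin{lemma}\label{lem:window}
For every test time $\theta$ and every word $\xi$ of length $N\geq1$,
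\[
\PP\big(\theta>N,\ \Gamma_N(\theta)=\xi\big)\leq c\,\mu(\xi).
\]
If $\xi$ ends in $0$, the left side has a limit of at least $\mu(\xi)$, both for $\theta=k\to\infty$ and for $\theta=\beta_j$ with $j\to\infty$.
\end{lemma}
{\it Proof.}
The law of $\{\gamma_k\}$ is $\mu$ conditioned on $\gamma_1=1$. For $\theta=k$ the probability is therefore at most $\mu(\xi)/\pi_1$, and it tends to $\mu(\xi)$ by ergodicity.

Now let $\theta=\beta_j$. The word $\gamma_1\cdots\gamma_{\beta_j-1}$ consists of $2j$ alternating runs of ones and zeros. Their lengths are independent and geometric, with parameters $p$ and $q$ respectively. Read backwards, this word has the law of the first $2j$ runs of the channel started in state $0$. So the probability in question is at most the probability that this channel begins with the reversal of $\xi$, with equality when $2j\geq N$. A stationary two-state chain is reversible. The latter probability is thus $\mu(\xi)/\pi_0$ if $\xi$ ends in $0$, and zero otherwise. \hfill$\square$

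\medskip
For a plant in $\mathcal{C}(n,\kappa)$ and $t\geq0$, define
\[
B\triangleq A/\rho,\qquad S_t\triangleq(B^t)'B^t,\qquad G_t\triangleq(B^t)'C'CB^t.
\]
With $\Lambda=\log\kappa+(\nu-1)\log\rho^2$, assumptions (A1)--(A3) give
\begin{equation}\label{eq:forms}
0<S_{t+1}\leq S_t,\qquad 0\leq G_t\leq S_t,\qquad \sum_{i=0}^{\nu-1}G_{t+i}\geq e^{-\Lambda}S_t.
\end{equation}

\begin{lemma}\label{lem:cov}
Fix a plant in $\mathcal{C}(n,\kappa)$ and an arrival sequence. Let $k>N$ and $\Gamma_N(k)=\xi$. Suppose that $\mathcal{T}\subset\{t:\xi_t=1\}$ and $K\geq1$ satisfy $K\sum_{t\in\mathcal{T}}G_t\geq S_N$. Then $\|P_k\|\leq4c_0K|\mathcal{T}|\rho^{2N}$.
\end{lemma}
{\it Proof.}
Relabel time $k-N$ as $0$. Then $\rho^{-t}x_t=B^tx_0+\zeta_t$, where $\zeta_t$ has covariance at most $(\rho^2-1)^{-1}I$. Stack the vectors $\rho^{-t}y_t$, $t\in\mathcal{T}$, as $Ox_0+\eta$, where $O$ stacks the matrices $CB^t$. Each block of $\eta$ has covariance at most $c_0I$. By the Cauchy--Schwarz inequality, $\eta$ has covariance at most $c_0|\mathcal{T}|I$.

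By hypothesis $O'O\geq S_N/K>0$. The matrix $F\triangleq B^N(O'O)^{-1}O'$ therefore satisfies $FO=B^N$ and $FF'\leq KI$. The estimate $\rho^NF(Ox_0+\eta)$ of $x_N$ has error $\rho^N(\zeta_N-F\eta)$, whose covariance is at most $2c_0(1+K|\mathcal{T}|)\rho^{2N}I$. The claim follows from the optimality of the Kalman filter. \hfill$\square$

\medskip
Let $c_1\triangleq4c_0\nu\rho^{2\nu-2}$, and for a test time $\theta$ define the events
\[
\mathcal{E}_N\triangleq\big\{\|P_\theta\|>c_1\kappa\rho^{2N}\big\},\qquad N\geq0.
\]

\begin{lemma}\label{lem:run}
Let $(C,A)\in\mathcal{C}(n,\kappa)$. On $\mathcal{E}_N$ we have $\theta>N$, and $\Gamma_N(\theta)$ contains no full run. Moreover,
\begin{equation}\label{eq:tail}
\PP(\mathcal{E}_N)\leq c\,\Theta^N,\qquad
\E\|P_\theta\|\leq c\kappa\Big(1+\sum_{N\geq0}\rho^{2N}\PP(\mathcal{E}_N)\Big).
\end{equation}
\end{lemma}
{\it Proof.}
If $\theta\leq N$, then $P_{k+1}\leq AP_kA'+I$ gives $\|P_\theta\|\leq c_0\rho^{2N}$. If $\Gamma_N(\theta)$ contains a full run, apply Lemma~\ref{lem:cov} to the positions of that run. By \eqref{eq:forms} we may take $K=e^\Lambda$, which gives $\|P_\theta\|\leq c_1\kappa\rho^{2N}$. The first inequality in \eqref{eq:tail} now follows from Lemmas~\ref{lem:rates}(ii) and~\ref{lem:window}. The second follows from $X\leq1+\sum_{N\geq0}\rho^{2N+2}1_{\{X>\rho^{2N}\}}$, applied to $X=\|P_\theta\|/(c_1\kappa)$. \hfill$\square$

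\medskip
All of our examples come from the following cyclic construction.

\begin{lemma}\label{lem:lift}
Let $C_0,\ldots,C_{T-1}$ be linear maps of norm at most one defined on a Euclidean space $V$, and extend the sequence with period $T$. Suppose $\sum_{i=0}^{\nu-1}C_{t+i}'C_{t+i}\geq\kappa^{-1}I$ for all $t$. On the orthogonal sum of $T$ copies of $V$, define
\[
A(z_0,\ldots,z_{T-1})\triangleq\rho\,(z_{T-1},z_0,\ldots,z_{T-2}),\qquad C\triangleq\mathrm{diag}(C_0,\ldots,C_{T-1}).
\]
Then $(C,A)\in\mathcal{C}(T\dim V,\kappa)$. If $k>N$ and $\Gamma_N(k)=\xi$, then for every nonzero $x\in V$,
\begin{equation}\label{eq:witness}
\|P_k\|\geq\frac{\rho^{2N}\|x\|^2}{\|x\|^2+\sum_{t=0}^{N-1}\xi_t\rho^{2t}\|C_tx\|^2}.
\end{equation}
\end{lemma}
{\it Proof.}
Since $A/\rho$ is orthogonal, (A1) and (A2) hold. The Gramian in (A3) is block diagonal with blocks $\sum_{i<\nu}\rho^{2i}C_{t+i}'C_{t+i}\geq\kappa^{-1}I$.

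The recursion \eqref{eq:riccati} is monotone in the covariance, and $P_{k-N}\geq I$. Replace $P_{k-N}$ by $I$ and drop the additive term $I$ in the next $N$ steps. By induction on $N$,
\[
P_k\geq A^NH^{-1}(A^N)',\qquad H\triangleq I+\sum_{t=0}^{N-1}\xi_t(A^t)'C'CA^t.
\]
The norm of this lower bound is $\max_{z\neq0}\|A^Nz\|^2/H[z]$. Take $z=(x,0,\ldots,0)$. \hfill$\square$

\section*{Appendix B. Proof of Proposition~\ref{prop:lower}}

\noindent{\it Step 1: one block.}
Let $m\triangleq|\mathcal{A}_L|\leq2^L$, and index the standard basis of $\R^m$ as $\{e_\xi:\xi\in\mathcal{A}_L\}$. For $0\leq t<L$, let $D_t$ be the orthogonal projection onto the span of $\{e_\xi:\xi_t=0\}$. Each word of $\mathcal{A}_L$ ends in $0$ and has no full run, so
\begin{equation}\label{eq:D}
D_{L-1}=I,\qquad \sum_{i=0}^{\nu-1}D_{t+i}\geq I\quad(0\leq t\leq L-\nu).
\end{equation}

We now move all the basis vectors close to a single line. Let $\Pi$ be the orthogonal projection onto the all-ones vector, and put
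\[
Z\triangleq\Pi+\kappa^{-1/2}(I-\Pi),\qquad
F_t\triangleq\kappa^{-1/2}D_tZ^{-1},\qquad
z_\xi\triangleq\frac{Ze_\xi}{\|Ze_\xi\|}.
\]
The symmetric matrix $\kappa^{-1/2}Z^{-1}$ has its eigenvalues in $[\kappa^{-1/2},1]$. Hence $\|F_t\|\leq1$, and \eqref{eq:D} gives
\begin{equation}\label{eq:F}
F_{L-1}'F_{L-1}\geq\kappa^{-1}I,\qquad
\sum_{i=0}^{\nu-1}F_{t+i}'F_{t+i}\geq\kappa^{-1}I\quad(0\leq t\leq L-\nu).
\end{equation}
Also $F_tz_\xi=0$ whenever $\xi_t=1$. Since $\|\Pi e_\xi\|^2=1/m$, the number
\[
\vartheta\triangleq\|(I-\Pi)z_\xi\|^2=\frac{m-1}{\kappa+m-1}\leq\frac{2^L}{\kappa}
\]
does not depend on $\xi$.

\medskip
\noindent{\it Step 2: many blocks.}
Let $b\triangleq gd$, $T\triangleq Lb$ and $\mathcal{H}\triangleq(\R^m)^{\otimes b}$, with the factors numbered $0,\ldots,b-1$. For $t=iL+l$ with $0\leq i<b$ and $0\leq l<L$, let $\hat F_t$ act as $F_l$ on factor $i$ and as the identity on the other factors. Any $\nu$ consecutive indices modulo $T$ either include the last index of a block or lie within one block. By \eqref{eq:F}, the sum of $\hat F_t'\hat F_t$ over these indices is at least $\kappa^{-1}I$.

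\medskip
\noindent{\it Step 3: truncation.}
For $\mathcal{I}\subset\{0,\ldots,b-1\}$, let $\mathcal{H}_{\mathcal{I}}$ be the range of the tensor product that has $I-\Pi$ in the factors $i\in\mathcal{I}$ and $\Pi$ in the others. These subspaces decompose $\mathcal{H}$ orthogonally. Set
\[
V\triangleq\bigoplus_{|\mathcal{I}|<d}\mathcal{H}_{\mathcal{I}},\qquad\text{so that}\qquad
\dim V\leq m^d\sum_{j\leq d}\binom bj\leq\Big(\frac{ebm}{d}\Big)^d\leq(eg2^L)^d.
\]
Let $C_t:V\to\mathcal{H}$ be the restriction of $\hat F_t$. Norm bounds and inequalities between quadratic forms survive restriction. Lemma~\ref{lem:lift} therefore yields a plant of order at most $Lgd(eg2^L)^d\leq n$ that belongs to $\mathcal{C}(n,\kappa)$. (Replacing $C$ by $(C'C)^{1/2}$ would make it square without changing \eqref{eq:riccati}.)

\medskip
\noindent{\it Step 4: a hidden state for each pattern.}
Let $\xi$ be a concatenation of words $\xi^{(0)},\ldots,\xi^{(b-1)}\in\mathcal{A}_L$. The unit vector $z\triangleq z_{\xi^{(0)}}\otimes\cdots\otimes z_{\xi^{(b-1)}}$ satisfies $\hat F_tz=0$ whenever $\xi_t=1$. Its component in $\mathcal{H}_{\mathcal{I}}$ has squared norm $\vartheta^{|\mathcal{I}|}(1-\vartheta)^{b-|\mathcal{I}|}$.

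Let $x$ be the orthogonal projection of $z$ onto $V$. Then $\|z-x\|^2$ is the probability of at least $d$ successes in $b$ independent trials with success probability $\vartheta$. A union bound and the hypothesis on $\kappa$ give
\[
\|z-x\|^2\leq\binom bd\vartheta^d\leq\Big(\frac{eg2^L}{\kappa}\Big)^d\leq\rho^{-2T}.
\]
Consequently $1-\rho^{-2}\leq\|x\|^2\leq1$, and
\[
\sum_{t=0}^{T-1}\xi_t\rho^{2t}\|C_tx\|^2=\sum_{t=0}^{T-1}\xi_t\rho^{2t}\|\hat F_t(x-z)\|^2\leq\frac1{\rho^2-1}.
\]
By \eqref{eq:witness}, $\|P_\theta\|\geq c_0^{-2}\rho^{2T}$ whenever $\Gamma_T(\theta)=\xi$.

Requiring the preceding symbol to be $0$ shows that these concatenations have total $\mu$-probability at least $\pi_0s_L^b$. They all end in $0$. Lemma~\ref{lem:window} thus gives $W(n,\kappa)\geq\pi_0c_0^{-2}(\rho^{2L}s_L)^b$. \hfill$\square$

\section*{Appendix C. Proof of Proposition~\ref{prop:upper}}

Fix a plant in $\mathcal{C}(n,\kappa)$. We shall select $hJ$ received packets that determine the state. At each step, a set of acceptable times is announced in advance and the first packet received at one of these times is selected. The essential point is that acceptable times are never more than $\nu$ apart.

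Call a set of integers $U\subset[s,\infty)$ \emph{dense from $s$} if it meets every interval of $\nu$ consecutive integers in $[s,\infty)$. A \emph{rule of length $l$ starting at $s$} specifies, for $i=1,\ldots,l$, a set $U_i$ that depends only on the earlier selections $t_1,\ldots,t_{i-1}$ and is dense from $t_{i-1}+1$. Here $t_0\triangleq s-1$. An \emph{outcome} of the rule is any sequence with $t_i\in U_i$ for all $i$. Put
\[
\varepsilon\triangleq\tfrac12e^{-h-\Lambda}.
\]

\begin{lemma}\label{lem:stage}
Let $E$ be an $m$-dimensional subspace of the state space, and let $s\geq0$. There is a rule of length $h$ starting at $s$ such that, for every outcome, $\sum_{i=1}^hG_{t_i}\geq\varepsilon S_{t_h+1}$ holds on a subspace of $E$ of codimension at most $rm$ in $E$.
\end{lemma}
{\it Proof.}
Assume $m\geq1$, and restrict all quadratic forms to $E$. For forms $X\geq0$ and $S>0$, let $\alpha(X|S)\in\R^m$ list the eigenvalues of $X$ relative to $S$ in increasing order. We need two facts.

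First, if $0<\tilde S\leq S$, there is a form $\tilde X$ with $0\leq\tilde X\leq X$ and $\alpha(\tilde X|\tilde S)=\alpha(X|S)$. Indeed, $\alpha(X|\tilde S)\geq\alpha(X|S)$ entrywise by the min-max principle. So we can diagonalize $X$ in an $\tilde S$-orthonormal basis and lower its diagonal entries. We fix one such $\tilde X$ and call it the \emph{transport} of $X$ from $S$ to $\tilde S$.

Second, for $H>0$ and $G\geq0$ the quantity
\[
\Delta(H,G)\triangleq\log\det(H+G)-\log\det H=\log\det\big(I+G^{1/2}H^{-1}G^{1/2}\big)
\]
is non-decreasing in $G$ and non-increasing in $H$.

Along with the rule we construct forms $X_i$ with $0\leq X_i\leq\sum_{1\leq j\leq i}G_{t_j}$, beginning with $X_0=0$. Write $\alpha^{(i)}\triangleq\alpha(X_i|S_{t_i+1})$. Given $t_i$ and $X_i$, put $Y_{t_i+1}\triangleq X_i$, and for $t>t_i$ let $Y_{t+1}$ be the transport of $Y_t$ from $S_t$ to $S_{t+1}$. The forms $H_t\triangleq\varepsilon S_t+Y_t$ are non-increasing in $t$, and their eigenvalues relative to $S_t$ are the constants $\varepsilon+\alpha^{(i)}_l$. Define
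\[
\Delta_i^*\triangleq\frac1\nu\sum_{l=1}^m\log\Big(1+\frac{e^{-\Lambda}}{\varepsilon+\alpha^{(i)}_l}\Big),\qquad
U_{i+1}\triangleq\big\{t>t_i:\Delta(H_t,G_t)\geq\Delta_i^*\big\}.
\]
For any $t>t_i$, the monotonicity of $\Delta$ and \eqref{eq:forms} give
\begin{align*}
\sum_{u=t}^{t+\nu-1}\Delta(H_u,G_u)
&\geq\sum_{u=t}^{t+\nu-1}\Delta\Big(H_t+\sum_{t\leq v<u}G_v,\;G_u\Big)\\
&=\Delta\Big(H_t,\sum_{u=t}^{t+\nu-1}G_u\Big)
\geq\Delta(H_t,e^{-\Lambda}S_t)=\nu\Delta_i^*.
\end{align*}
Hence $U_{i+1}$ is dense from $t_i+1$. Once $t=t_{i+1}\in U_{i+1}$ is selected, let $X_{i+1}$ be the transport of $Y_t+G_t$ from $S_t$ to $S_{t+1}$. Then $X_{i+1}\leq X_i+G_t$, as required. Since $0\leq G_t\leq S_t$, we also have $\alpha^{(i)}_l\leq\alpha^{(i+1)}_l\leq\alpha^{(i)}_l+1$ for each $l$.

Consider the potential $\Psi_i\triangleq\sum_l\log(1+\alpha^{(i)}_l/\varepsilon)$. It satisfies $\Psi_0=0$ and
\[
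\Psi_{i+1}-\Psi_i=\Delta(H_{t_{i+1}},G_{t_{i+1}})\geq\Delta_i^*.
\]
Let $\tilde m$ be the number of entries of $\alpha^{(h)}$ below $\varepsilon$. Every earlier $\alpha^{(i)}$ has at least $\tilde m$ such entries, so $\nu\Delta_i^*\geq\tilde m\log(1+e^h)\geq\tilde mh$. Therefore
\[
\frac{\tilde mh^2}{\nu}\leq\Psi_h\leq m\log\big(1+2he^{h+\Lambda}\big)\leq m(2h+\Lambda),
\]
where the last step uses $\Lambda\geq0$ and $1+2he^h\leq e^{2h}$. Thus $\tilde m\leq rm$. On the span of the other $m-\tilde m$ relative eigenvectors we have $\sum_iG_{t_i}\geq X_h\geq\varepsilon S_{t_h+1}$. \hfill$\square$

\begin{lemma}\label{lem:rule}
Let $K\triangleq(12he^{h+\Lambda})^J$. There is a rule of length $hJ$ starting at $0$ such that every outcome satisfies $K\sum_{i=1}^{hJ}G_{t_i}\geq S_{t_{hJ}+1}$ on the whole state space.
\end{lemma}
{\it Proof.}
Let $\delta\triangleq\varepsilon/(6h)$, so that $K=\delta^{-J}$. We concatenate $J$ stages of length $h$. After $j$ stages, write $s\triangleq t_{hj}+1$ and $G\triangleq\sum_{1\leq i\leq hj}G_{t_i}$. We claim that $G\geq\delta^jS_s$ on a subspace $F$ of codimension at most $r^jn$. For $j=0$, take $F=\{0\}$.

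Suppose the claim holds after $j$ stages, and let $E\triangleq\{x:x'Gz=0\text{ for all }z\in F\}$. As $G$ is positive definite on $F$, the state space is the direct sum of $E$ and $F$. For $x\in E$ and $z\in F$,
\begin{equation}\label{eq:orth}
G[x+z]=G[x]+G[z]\geq\delta^jS_s[z].
\end{equation}
Use the rule of Lemma~\ref{lem:stage}, with this $E$ and $s$, as the next stage. Let $\tilde G$ be the sum of the $h$ newly selected forms, let $\tilde s\triangleq t_{h(j+1)}+1$, and let $\tilde E\subset E$ be the subspace on which $\tilde G\geq\varepsilon S_{\tilde s}$. By \eqref{eq:forms}, $\tilde G\leq hS_s$ and $S_{\tilde s}\leq S_s$ on the whole space. For $x\in\tilde E$ and $z\in F$ we obtain
\begin{align*}
S_{\tilde s}[x+z]&\leq2S_{\tilde s}[x]+2S_s[z]
\leq\frac2\varepsilon\tilde G[x]+2S_s[z]\\
&\leq\frac4\varepsilon\tilde G[x+z]+\Big(\frac{4h}\varepsilon+2\Big)S_s[z]
\leq\delta^{-(j+1)}(\tilde G+G)[x+z].
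\end{align*}
The last step uses \eqref{eq:orth} and $4h/\varepsilon+2\leq1/\delta$. The subspace $\tilde E\oplus F$ has codimension at most $r\dim E\leq r^{j+1}n$, so the claim holds after $j+1$ stages. Since $r^Jn<1$, the final subspace is the whole state space. \hfill$\square$

\medskip
We next bound the time that this rule takes. Let $\{\xi_t\}_{t\in\mathbb{Z}}$ be the stationary chain, and let $t_i$ be the first $t\in U_i$ with $\xi_t=1$. Condition on the chain up to the stopping time $t_{i-1}$; this fixes $U_i$. For $N\geq2\nu$, consider the elements of $U_i$ in $(t_{i-1},t_{i-1}+N]$. Successive elements are at most $\nu$ apart, and the first and last are at least $N-2\nu+1$ apart. The Markov property and the bounds $u_l\leq\Phi^l$ for $l\leq\nu$ show that
\[
\mu\big(t_i-t_{i-1}>N\mid\xi_t,\ t\leq t_{i-1}\big)\leq\Phi^{N-2\nu+1}.
\]
For $N<2\nu$ this inequality is trivial. In particular, each $t_i$ is finite almost surely.

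Let $\sigma\triangleq\rho/\sqrt\Phi$, so that $\rho^2<\sigma<1/\Phi$. The conditional expectation of $\sigma^{t_i-t_{i-1}}$ is then bounded by a constant $c_2>1$ that depends only on $(\rho,\nu,p,q)$. Iterating and applying Markov's inequality, we get
\begin{equation}\label{eq:wait}
\mu\big(t_{hJ}\geq N\mid\xi_t,\ t<0\big)\leq c_2^{hJ}\sigma^{-N}.
\end{equation}

It remains to combine \eqref{eq:wait} with Lemma~\ref{lem:run}. Define
\[
N_0\triangleq\Big\lceil\frac{\log(hJK)}{\log\rho^2}\Big\rceil,\qquad
N_1\triangleq N_0+\Big\lceil\frac{hJ\log c_2}{\log(\sigma/\rho^2)}\Big\rceil.
\]
Since $\log K\leq J(\log\kappa+ch)$, we have $N_1\leq\bar N$ for a suitable constant in the definition of $\bar N$.

Let $N>N_1$, and let $\theta$ be a test time. On the event $\theta>N$, apply the rule to the last $N-N_0$ symbols of $\Gamma_N(\theta)$. If it completes within these symbols, Lemmas~\ref{lem:rule} and~\ref{lem:cov} give
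\[
\|P_\theta\|\leq4c_0hJK\rho^{2(N-N_0)}\leq c_1\kappa\rho^{2N}.
\]
So on $\mathcal{E}_N$ the rule does not complete. By Lemma~\ref{lem:run}, the first $N_0$ symbols of $\Gamma_N(\theta)$ also contain no full run on $\mathcal{E}_N$. Lemma~\ref{lem:window}, Lemma~\ref{lem:rates}(ii) and \eqref{eq:wait} now yield
\[
\rho^{2N}\PP(\mathcal{E}_N)\leq c\,\rho^{2N}\Theta^{N_0}c_2^{hJ}\sigma^{-(N-N_0)}
\leq c\,(\rho^2\Theta)^{N_0}(\rho^2/\sigma)^{N-N_1}.
\]
The terms with $N>N_1$ thus contribute at most $c(\rho^2\Theta)^{N_0}$ to the series in \eqref{eq:tail}. Each term with $N\leq N_1$ is at most $c(\rho^2\Theta)^N$. These bounds do not depend on the plant or on $\theta$, and the proposition follows. \hfill$\square$

\section*{Appendix D. Proofs of Theorem~\ref{thm:phases} and Corollary~\ref{cor:stability}}

\noindent{\it Upper bounds.}
Statement (i) is immediate from \eqref{eq:tail}. In cases (ii) and (iii) we have $\rho^2\Phi<1$, using Lemma~\ref{lem:rates}(i) in the former. Choose $h$, independently of $n$, so large that $r\leq1/2$ in Proposition~\ref{prop:upper}. Then $J\leq1+\log_2n$, so for $n\geq2$ the number $\bar N$ is at most a $\kappa$-dependent multiple of $\log n$. Both upper bounds follow.

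\medskip
\noindent{\it Lower bounds in (ii) and (iii).}
Summing a geometric series shows that, for every $X\geq0$,
\begin{equation}\label{eq:layers}
X\geq c_0^{-1}\sum_{N\geq1}\rho^{2N}1_{\{X\geq\rho^{2N}\}}.
\end{equation}
For each $L$, apply Lemma~\ref{lem:lift} with period $L$ to the projections $D_0,\ldots,D_{L-1}$ of Appendix~B. By \eqref{eq:D}, this gives a plant in $\mathcal{C}(L2^{L-1},1)$. If $\Gamma_L(\theta)=\xi\in\mathcal{A}_L$, then \eqref{eq:witness} with $x=e_\xi$ shows that $\|P_\theta\|\geq\rho^{2L}$.

Let $n\geq4$ and $L_0\triangleq\lfloor\log_4n\rfloor$. The direct sum of these plants over $L=1,\ldots,L_0$ has order at most $L_02^{L_0}\leq n$, so it lies in $\mathcal{C}(n,1)\subset\mathcal{C}(n,\kappa)$. Its covariance is block diagonal, with one block for each summand. From \eqref{eq:layers}, Lemma~\ref{lem:window} and $\mu(\mathcal{A}_L)\geq\pi_0s_L\geq c\,\Theta^L$, we obtain
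\[
W(n,\kappa)\geq c\sum_{L=1}^{L_0}(\rho^2\Theta)^L.
\]
This gives both lower bounds for $n\geq4$. For $n=2,3$ they follow from $W\geq1$.

\medskip
\noindent{\it Statement (iv).}
Choose $i\leq\nu$ with $\rho^{2i}u_i\geq1$. Apply Lemma~\ref{lem:lift} with $V=\R$, period $i$, $C_{i-1}=1$, and $C_t=0$ for $0\leq t<i-1$. The resulting plant is in $\mathcal{C}(\nu,1)$. Consider the words of length $il$ with $\xi_{i-1}=\xi_{2i-1}=\cdots=\xi_{il-1}=0$. They end in $0$, and their total $\mu$-probability is $\pi_0u_i^{l-1}\geq\pi_0\rho^{-2il}$. For each of them, \eqref{eq:witness} gives $\|P_\theta\|\geq\rho^{2il}$. By \eqref{eq:layers} and Lemma~\ref{lem:window}, applied to $l=1,\ldots,l_0$, both $\sup_k\E\|P_k\|$ and $\sup_j\E\|P_{\beta_j}\|$ are at least $\pi_0l_0/c_0$. As $l_0$ is arbitrary, both are infinite.

The last assertion of the theorem follows from (i)--(iv) and Lemma~\ref{lem:rates}(iii). \hfill$\square$

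\medskip
\noindent{\it Proof of Corollary~\ref{cor:stability}.}
Necessity is Theorem~\ref{thm:phases}(iv). Conversely, suppose $\rho^2\Phi<1$, and choose $\tilde\rho>\rho$ with $\tilde\rho^2\Phi<1$. A change of state coordinates gives $\|A\|\leq\tilde\rho$, and rescaling the output gives $\|C\|\leq1$. Since the observability index is at most $\nu$, (A3) holds for some $\kappa\geq1$. The error covariance is monotone and homogeneous of degree one in the triple of initial, process noise and measurement noise covariances. It is therefore at most a fixed multiple of the solution of \eqref{eq:riccati}. Theorem~\ref{thm:phases}(i)--(iii), with $\tilde\rho$ in place of $\rho$, gives both kinds of stability. \hfill$\square$

\end{document}
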